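# An Exponential Lower Bound for Combined Phase 1-Phase 2 Projective Methods with a Partial Step to Feasibility

Claude

*Autonomous unpublished manuscript*

## Abstract

Anstreicher suggested that a combined phase 1-phase 2 projective method might take a partial step whenever this yields a feasible point. Todd and Wang noted that this variant had no complexity analysis. We show that, with exact line search and exact arithmetic, it is not polynomial. There is a single linear programming problem, with starting points of encoding length $O(k)$, on which the unmodified method reduces the error to $1/2$ in $O(k)$ iterations while the variant needs more than $2^k$. The example applies to all three search directions compared by Todd and Wang, with or without monotonicity, even when the optimal value is given as the initial lower bound. For de Ghellinck and Vial's direction, with known optimal value and a bounded optimal set, we prove a matching exponential upper bound in fixed dimension. In the same setting, a threshold on the partial step restores polynomiality.

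## 1. Introduction

An interior-point method started at an infeasible point has two tasks, and it must decide how to order them. The projective methods of de Ghellinck and Vial [6], Anstreicher [2] and Todd [13] work on both at once and keep the polynomial iteration bound of Karmarkar's algorithm [8]. Their drawback is that a run stopped early may have no feasible solution to offer.

Todd and Wang [14] compared the directions of these methods and their lower bound updates, including that of Fraley [5]. They found that the first two methods never become feasible unless they terminate at an optimal solution, whereas Todd's can. This was their main reason for preferring Todd's direction to de Ghellinck and Vial's. They also recorded a suggestion of Anstreicher: ignore the objective when computing the direction, and take the resulting *partial step* if it reaches feasibility. They remarked that no complexity analysis had been given for this variant.

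The suggestion looks harmless. The step is taken at most once, and a polynomial algorithm runs both before and after it. It needs only the projection of the current iterate onto the null space of the constraints, which Fraley's update uses anyway. It would therefore seem to extend the advantage of Todd's direction to the other two at no cost.

We show that the cost can be exponential in the length of the input, with the dimension fixed. Section 2 describes the methods, following [14], and reduces them to a common Newton iteration. Section 3 states the lower bound and constructs the example, and section 4 analyzes the iterates. After $2k$ iterations the partial step lands within $2^{-2^k}$ of the boundary, and the method then follows a cycle for $2^k$ iterations. Section 5 treats de Ghellinck and Vial's direction with known optimal value. There the growth rate is the worst possible in fixed dimension, and a simple safeguard prevents it.

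The lower bound assumes exact arithmetic and exact line search. The example is degenerate, and its dimension is a large absolute constant that we do not compute. It does not contradict the polynomial bounds for the unmodified methods, including Todd's, which reaches feasibility in a different way.

We end the introduction with some related work. Anstreicher [3] and McDiarmid [10] found the worst case for one step of Karmarkar's algorithm, and Powell [12] showed that its iteration count can grow linearly with the number of variables. Allamigeon et al. [1] proved lower bounds for path-following methods that are exponential in the dimension, but their coefficients have exponential length. None of these bounds is superpolynomial in the length of the input.

Our construction borrows several ideas. Hall and Vanderbei [7] and Mascarenhas [9] used oscillating orbits to obtain counterexamples for affine scaling. Our feasible phase is closest in spirit to [9], where the oscillation prevents convergence to an optimal solution. Tsuchiya and Monteiro [15] exploited a step size at which affine scaling centers quadratically. Megiddo and Shub [11] studied interior methods by extending them to the boundary. Repeating constraints to weight a barrier is familiar from Deza et al. [4].

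## 2. The search directions and the partial step

We use the homogeneous form

$$
\text{(P)}\qquad \min\ c^Tx,\qquad Ax=0,\quad d^Tx=1,\quad x\ge 0
$$

of a standard-form problem. Here $x\in\mathbb R^N$, and $d$ is the unit vector of the homogenizing variable, whose cost is zero. We assume that (P) is feasible and, as in [14], that

$$
\{x\ge0:\ Ax=0,\ d^Tx=0,\ c^Tx\le0\}=\{0\}. \tag{1}
$$

Let $z_*$ be the optimal value, and put

$$
u:=c-z_*d,\qquad B:=\begin{bmatrix}u^T\\A\end{bmatrix},\qquad W:=\{x:Bx=0\}.
$$

We do not normalize the iterates. Thus $x>0$ represents $x/d^Tx$ and has objective value $v:=c^Tx/d^Tx$. We call $x$ an *$\varepsilon$-solution* if $\|Bx\|_\infty\le\varepsilon\, d^Tx$.

At each iteration the data are scaled by $X:=\operatorname{diag}(x)$, so that the iterate becomes the vector $e$ of ones. We write $P_M$ for the orthogonal projector onto the null space of $M$, and $e_p:=P_Ae$, with $c_p$, $d_p$ and $u_p$ defined likewise.

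The lower bound is updated first. By [14, section 3], the update of Anstreicher and Todd replaces it by

$$
\max\{z:\ d_pz+(e-e_p)\tau\le c_p,\ \tau\le0\} \tag{2}
$$

if this is larger. Fraley's update does the same without the restriction $\tau\le0$. These updates, and that of de Ghellinck and Vial, give valid nondecreasing bounds. A bound equal to $z_*$ therefore never changes, and we need the directions only in this case.

Suppose $Ae\ne0$. Let $\hat A:=[A,-Ae]$, $\hat e:=(e,1)$ and $\hat\xi:=(0,1)$, and append a zero to $c$, $d$, $u$ to get $\hat c$, $\hat d$, $\hat u$. Todd's direction is the shortest $\hat g$ with $\hat e^T\hat g=0$ for which $\hat q:=\hat e+\hat g$ satisfies

$$
\hat A\hat q=0,\qquad \hat u^T\hat q\le0,\qquad \hat\xi^T\hat q\le0. \tag{3}
$$

Making both inequalities equalities gives de Ghellinck and Vial's direction. Making only the second an equality gives Anstreicher's, provided the first is then tight, as it will be in our example. To any of the three we may add, when $v\ge z_*$, the monotonicity constraint

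$$
(\hat c-v\hat d)^T\hat q\le0. \tag{4}
$$

If $Ae=0$, the artificial variable is dropped.

**Lemma 2.1.** Suppose $u^Te>0$. Let $q:=P_Be$, and write $e-q=A^T\eta+\nu u$.

(a) If $Ae\neq0$, $d^Tq\ge0$ and $0\le\nu u^Te\le1+\|e-q\|^2$, then all three methods, with or without (4), search along $e+\lambda q$, $\lambda>0$.

(b) If $Ae=0$, the same conclusion holds, unless (4) is imposed and $d^Tq<0$. In that case $q$ is replaced by the projection $q'$ of $e$ onto $\{x:Bx=0,\ d^Tx=0\}$.

(c) If $q\le e$ and $\nu>0$, the Anstreicher–Todd and Fraley updates both return $z_*$.

**Proof.** The constraints on $\hat q$ define a cone containing $(x^*,0)$, where $x^*$ is optimal. Hence the projection $\hat p$ of $\hat e$ onto this cone is nonzero. Every $\hat q$ in the cone satisfies $\hat e^T\hat q\le\hat p^T\hat q\le\|\hat p\|\|\hat q\|$. Since $\hat e^T\hat q$ is prescribed, the optimal $\hat q$ is a positive multiple of $\hat p$.

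In (a), the vector $(q,0)$ satisfies (3) with equalities, and it satisfies (4) because $d^Tq\ge0$. Also

$$
\hat e-(q,0)=\hat A^T\eta+\nu\hat u+\left(1+\|e-q\|^2-\nu u^Te\right)\hat\xi .
$$

Both scalar multipliers are nonnegative, so $\hat p=(q,0)$ in every case. The points searched are then the positive multiples of $(e+\lambda q,1)$.

In (b), multiplying $e-q=A^T\eta+\nu u$ by $e^T$ gives $\nu u^Te=\|e-q\|^2$. Thus $\nu\geq 0$, and $q$ is the projection unless it violates (4). If $d^Tq<0$, then $q'=q+\mu P_Bd$ with $\mu>0$, and so

$$
e-q'=A^T\eta'+\nu'u+\frac{\mu}{v-z_*}(c-vd)
$$

for some $\eta'$ and $\nu'$. Multiplying by $e^T$ shows that $\nu'\ge0$, so $q'$ is the projection.

For (c), we have $e_p-q=\nu u_p$. Hence $u_p+(e-e_p)/\nu=(e-q)/\nu\ge0$, and $(z_*,-1/\nu)$ is feasible in (2). □

The methods measure progress by Karmarkar's potential functions for $\hat u^T\hat x$ and $\hat\xi^T\hat x$, which are homogeneous of degree zero. Both linear forms are constant along $(e+\lambda q,1)$. Each potential is therefore a constant minus $\sum_j\ln(1+\lambda q_j)$, and *exact line search* means the same thing for both. The same expression arises at feasible iterates.

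We now return to unscaled variables. Let $F(x):=\sum_j\ln x_j$ and $h(x):=Xq=XP_{BX}e$. As in [6], $h(x)$ is the Newton direction for $F$ on $x+W$. The iteration is

$$
x_+=x+\lambda h(x),\qquad \lambda\ \text{maximizing}\ F(x+\lambda h(x)). \tag{5}
$$

It leaves $Bx$ unchanged, so the error falls only when $d^Tx$ grows. If $h(x)\ge0$, then $h(x)$ represents an optimal solution and the method stops.

As described in [14, section 2], the partial step solves Todd's subproblem with the constraint on $\hat u$ and the constraint (4) removed. By the proof above, it leads to a multiple of $(e_p,0)$. The *partial-step variant* thus tests

$$
\bar x:=XP_{AX}e
$$

at each infeasible iterate. If $\bar x>0$, it moves to $\bar x$ and continues as a feasible method. Otherwise it takes its usual step. For our example it makes no difference whether the test is $\bar x>0$ or $\bar x\ge0$.

**Lemma 2.2.** Let the null space of $A$ be $W+\mathbb Rw$, where $u^Tw=1$. Let $\bar w$ minimize $\|X^{-1}\bar w\|$ over $w+W$. Then the multiplier in Lemma 2.1 is $\nu=\sum_j(1-q_j)w_j/x_j$, and

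$$
\bar x=h(x)+\kappa\bar w,\qquad \kappa:=\nu/\|X^{-1}\bar w\|^2. \tag{6}
$$

**Proof.** Taking the inner product of $e-q=XA^T\eta+\nu Xu$ with $X^{-1}w$ gives the formula for $\nu$. Using $X^{-1}\bar w$ instead, which is orthogonal to $q$, gives $\nu=e^TX^{-1}\bar w$. The null space of $AX$ is the orthogonal sum of $X^{-1}W$ and $\mathbb RX^{-1}\bar w$, and (6) follows. □

The iteration (5) depends only on $W$. We can therefore design the infeasible trajectory through $W$, and then use $w$ to decide when the partial step occurs and where it lands.

## 3. The example

Our main result is the following.

**Theorem 3.1.** There is a rational problem (P) satisfying (1), with a positive feasible solution, a unique optimal solution and $z_*=0$, that has the following property. For each $k\ge1$ there is a rational starting point $x^0>0$ of encoding length $O(k)$ such that, for any of the three directions, with or without (4), with exact line search and initial lower bound $0$:

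(a) the method without the partial step finds an $\varepsilon$-solution in $2k+O(\ln(1/\varepsilon))$ iterations, for every $0<\varepsilon\le1/2$;

(b) the partial-step variant takes its partial step from $x^{2k}$, and its objective value exceeds $1/2$ at every iterate up to and including the $2^k$-th after that step.

With the Anstreicher–Todd or Fraley update, any valid initial bound may be used, including $-\infty$.

Scaling the columns turns these instances into problems of fixed dimension and encoding length $O(k)$, all started at $e$. We construct the problem here and prove the theorem in section 4.

The basic ingredient is a cycle of period two that attracts quadratically under exact line search. Let

$$
m:=(8232,2106,13),\qquad a:=(1,-2,-4),\qquad b:=1024,\qquad \bar s:=4/17,
$$

and define

$$
f(s):=\sum_{i=1}^3m_i\ln(1+a_is),\qquad \Delta(s):=-f'(s)/f''(s).
$$

Let $\lambda(s)$ maximize $f(s+\lambda\Delta(s))+b\ln(1+\lambda)$, and put $\phi(s):=s+\lambda(s)\Delta(s)$.

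**Lemma 3.2.** The functions $\lambda$ and $\phi$ are smooth near $0$ and $\bar s$, and

$$
\lambda(0)=1,\quad \phi(0)=\bar s,\qquad \lambda(\bar s)=31/3,\quad\phi(\bar s)=0,\qquad \phi'(\bar s)=0.
$$

**Proof.** Put $\rho_i:=1+a_i\bar s$, so that $\rho=(21,9,1)/17$. We find $f'(0)=3968$, $f''(0)=-16864$, and

$$
f'(\bar s)=-17\cdot128,\qquad f''(\bar s)=-17^2\cdot\frac{992}{3},\qquad f'''(\bar s)=-2\cdot17^3\cdot\frac{7688}{9}.
$$

Hence $\Delta(0)=4/17$ and $\Delta(\bar s)=-12/527$. Since $128\cdot7688=992^2$, the derivative $\Delta'=-1+f'f'''/(f'')^2$ equals $1$ at $\bar s$.

The function being maximized has negative second derivative. A stationary point is therefore its unique maximizer and depends smoothly on $s$. After multiplication by $1+\lambda$, the stationarity condition is

$$
f'(\phi)\,(\phi-s+\Delta(s))+b=0. \tag{7}
$$

It holds for $(s,\phi)=(0,\bar s)$ and for $(s,\phi)=(\bar s,0)$, where the second factor is $8/17$ and $-8/31$ respectively. This gives the stated values of $\phi$ and $\lambda$. Differentiating (7) at $\bar s$ and using $\Delta'(\bar s)=1$ gives $8320\,\phi'(\bar s)=0$. □

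We need some further constants. Let

$$
\sigma:=(1029,533,533)/1562,\qquad \theta:=(195,119,399).
$$

Since $(m_ia_i)=(8232,-4212,-52)$ and $(m_ia_i/\rho_i)=17\,(392,-468,-52)$, we have

$$
\sum_i \frac{m_ia_i}{\sigma_i}=0,\qquad \sum_i m_ia_i\sigma_i=3968, \tag{8}
$$

$$
\sum_i\frac{m_ia_i\theta_i}{\rho_i}=0,\qquad\sum_i\frac{m_ia_i\theta_i^2}{\rho_i}=0. \tag{9}
$$

Put $\Theta_1:=\sum_i m_i\theta_i+3b$, $\Theta_2:=\sum_i m_i\theta_i^2+5b$ and $\omega:=\Theta_1/\Theta_2$. Then $0<\omega<1/100$. Finally, let

$$
m':=(2,300,722),\qquad \pi:=\frac{1024}{248538}\,(1,376,188),\qquad \gamma:=\frac1{\bar s}\left(0,\ \tfrac23\pi_2,\ -18\pi_3\right),
$$

so that $\sum_i m_i'=\sum_i m_i'\pi_i=b$.

Let $K$ be a large integer, to be fixed independently of $k$. The variables come in groups of identical copies. The following table, in which $i=1,2,3$, defines a linear map $V:\mathbb R^4\to\mathbb R^N$ and two vectors $\chi$ and $w$.

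| group | copies | $V(s,t,y,r)$ | $\chi$ | $w$ |
|---|---|---|---|---|
| $S_i$ | $m_i$ | $a_is$ | $1$ | $\sigma_i$ |
| $T_i$ | $Km_i$ | $\omega\theta_ia_it/\rho_i$ | $1$ | $\omega\theta_i$ |
| $Y_i$ | $m'_i$ | $y+\gamma_it$ | $0$ | $\pi_i$ |
| $R_1$ | $Kb$ | $r$ | $1$ | $0$ |
| $R_2$ | $Kb$ | $r$ | $1$ | $2\omega$ |
| $R_3$ | $Kb$ | $-2r$ | $1$ | $\omega$ |

Let $A$ be a rational matrix with null space $\operatorname{range}V+\mathbb Rw$. The homogenizing variable is one copy of $Y_1$. The vectors $(1,1,-2)$, $(1,1,1)$ and $(0,2,1)$ are linearly independent. Hence $A\chi\ne0$, and there is a rational $c$, supported on one copy of each $R_i$, with

$$
c^TV=0,\qquad c^T\chi=c^Tw=1.
$$

This defines (P).

Suppose $x=\kappa w+V(s,t,y,r)\ge0$. By (8), the sum of $x_j/\sigma_i$ over all variables $j$ in the groups $S_i$ is $\kappa\sum_i m_i$. Thus $c^Tx=\kappa\ge0$. If $\kappa=0$, nonnegativity forces $s=t=r=0$. It follows that (1) holds, that $z_*=0$, and that $V(0,0,1,0)$ is the unique optimal solution. In particular $u=c$ and $W=\operatorname{range}V$. For small $r>0$, the point $w+V(0,0,0,r)$ represents a positive feasible solution.

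The four parameters play the following roles. Before the partial step, $s$ follows the cycle of Lemma 3.2, driven by the growth of the $b$ variables $Y$. Meanwhile $t$ stays at zero and $r$ tends to zero quadratically. The partial step makes the $Kb$ variables $R_1$ as small as $|r|$. Their growth then drives $t$ around the same cycle, and the motion of $t$ prevents $y$ from growing.

## 4. The iterates on the example

We treat the infeasible phase first, then the feasible phase, and finally the step that joins them.

The space $W$ is the direct sum of subspaces supported on the groups $S$, the groups $R$, and the groups $T$ and $Y$ together. The projection $q$ can be computed separately on each.

Consider $x=\chi+V(s,0,y,r)>0$. The vector that is $1$ on $Y$ and $0$ elsewhere lies in $X^{-1}W$. By (9), the vector that is $1$ on $T$ and $0$ elsewhere is orthogonal to $X^{-1}W$. Thus $q=1$ on $Y$ and $q=0$ on $T$. On $R$ the barrier is $KbG(r)$, where $G(r):=2\ln(1+r)+\ln(1-2r)$. We obtain

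$$
h(x)=V(\Delta(s),0,y,\Delta_R(r)),\qquad \Delta_R(r):=-\frac{G'(r)}{G''(r)}=-r+\frac{r^2+4r^3}{1+2r^2}. \tag{10}
$$

Started at $x^0=\chi+V(0,0,y_0,r_0)$, iteration (5) therefore generates points $x^l=\chi+V(s_l,0,y_l,r_l)$ with $y_{l+1}=(1+\lambda_l)y_l$. The numbers $s_l$, $r_l$ and $\lambda_l$ do not depend on $y_0$.

**Lemma 4.1.** Fix $K$. If $r_0<0$ is close enough to zero, then for all $l\ge0$

$$
-10r_{2l}^2\le r_{2l+2}\le-9r_{2l}^2. \tag{11}
$$

Moreover, as $r_0\to0$, uniformly in $l$,

$$
(s_{2l},\lambda_{2l})\to(0,1),\quad (s_{2l+1},\lambda_{2l+1})\to(\bar s,\tfrac{31}3),\quad r_l\to0,\quad \frac{y_{2l}}{y_0(68/3)^l}\to1.
$$

**Proof.** Constants in this proof may depend on $K$. The line search equation is that of Lemma 3.2 with the extra term $KbG'(r+\lambda\Delta_R)\Delta_R=O(r^2)$. For $s$ near $0$ or $\bar s$ and small $r$, the step size is thus $\lambda(s)+O(r^2)$, and the new value of $s$ is $\phi(s)+O(r^2)$.

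Suppose $|s|\le\beta|r|$, where $0<\beta\le1$. The next step size is $1+O(|s|+r^2)$. By (10), it leads to

$$
s'=\bar s+O(|s|+r^2),\qquad r'=r^2\,(1+O(\beta+|r|)).
$$

The step after that has size $31/3+O(|r|)$. Since $\phi'(\bar s)=0$, it leads to

$$
s''=O(\beta^2+r^2)\,r^2,\qquad r''=-\tfrac{28}3r^2\,(1+O(\beta+|r|)).
$$

The constants do not depend on $\beta$. Fix $\beta$ small. For all sufficiently small $|r|$ we then have $-10r^2\le r''\le-9r^2$ and $|s''|\le\beta|r''|$.

As $s_0=0$, induction gives (11) and the first three limits. The deviations of the step sizes from $1$ and $31/3$ have total size $O(\sum_l|r_{2l}|)=O(|r_0|)$, which gives the last limit. □

Next we study feasible iterates, which we write as $w+V(s,t,y,r)$. Their objective value is $1/(\pi_1+y)$.

**Lemma 4.2.** There are a rational $\delta\in(0,1/10)$, a neighborhood $U$ of $(0,0,\delta)$ in $\mathbb R^3$ and $\varepsilon_0\in(0,1)$ with the following property. Let $K\ge1/\varepsilon_0$, $(s,t,y)\in U$ and $0<r\le\varepsilon_012^{-I}$, where $I$ is a positive integer. Then $w+V(s,t,y,r)$ is positive. This point and the next $I$ iterates, with or without (4), all have objective value greater than $1$.

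**Proof.** Up to an additive constant,

$$
\frac1KF(w+V(s,t,y,r))=f(\bar s+t)+bH(r)+\frac1K\big(E(s)+\Psi(t,y)\big),
$$

where

$$
H(r):=\ln r+\ln(2\omega+r)+\ln(\omega-2r),
$$

$$
E(s):=\sum_i m_i\ln(\sigma_i+a_is),\qquad \Psi(t,y):=\sum_i m'_i\ln(\pi_i+\gamma_it+y).
$$

First suppose that (4) is not imposed, so that the iteration is (5) by Lemma 2.1(b). The Newton direction has $h_s=-E'/E''$ and $h_r=-H'/H''$. Its other components solve

$$
(f''+\Psi_{tt}/K)\,h_t+(\Psi_{ty}/K)\,h_y=-f'-\Psi_t/K,\qquad \Psi_{ty}h_t+\Psi_{yy}h_y=-\Psi_y .
$$

The ratio $h_r/r$ extends smoothly to $r=0$ with value $1$. Hence the term $bH'(r+\lambda h_r)h_r$ in the line search equation also extends smoothly, with value $b/(1+\lambda)$.

We regard $1/K$ and $r$ as parameters. By Lemma 3.2 and the implicit function theorem, one iteration acts on $(s,t,y)$ by a map that is jointly smooth in $(s,t,y)$ and the parameters. This holds for $(s,t,y)$ near $(0,0,0)$ or $(0,-\bar s,0)$ and for parameters near zero. The stationary point so obtained gives a positive vector when $r>0$, so by concavity it is the exact line search step.

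Consider the limiting map, with both parameters zero. It has $h_t=\Delta(\bar s+t)$ and $\lambda=\lambda(\bar s+t)$. Writing $x_i:=\pi_i+\gamma_it+y$ and $\psi_i:=1+\lambda\gamma_ih_t/x_i$, we find

$$
\lambda h_y=\frac{\sum_i m_i'(1+\lambda-\psi_i)/x_i}{\sum_i m_i'/x_i^2}.
$$

Where this vanishes, differentiation gives

$$
J:=\frac{\partial(y+\lambda h_y)}{\partial y}=\frac{\sum_i m_i'(2\psi_i-1-\lambda)/x_i^2}{\sum_i m_i'/x_i^2}.
$$

At $y=0$ the relevant values are as follows.

| $t$ | $\lambda$ | $(x_i)/\pi_1$ | $(\psi_i)$ | $94\pi_1(m_i'/x_i)$ |
|---|---|---|---|---|
| $0$ | $31/3$ | $(1,\ 376,\ 188)$ | $(1,\ 1/3,\ 19)$ | $(188,\ 75,\ 361)$ |
| $-\bar s$ | $1$ | $(1,\ 376/3,\ 3572)$ | $(1,\ 3,\ 1/19)$ | $(188,\ 225,\ 19)$ |

In both rows $h_y=0$, because $188\cdot31+75\cdot33-361\cdot23=0$ and $188-225+37=0$. Substitution gives $-10<J<0$ in the first row and $0<J<0.04$ in the second. Also $E'(0)=0$ by (8), so $h_s=-s+O(s^2)$.

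The limiting map therefore exchanges $(0,0,0)$ and $(0,-\bar s,0)$. With the variables ordered $t,s,y$, the Jacobian of its second iterate at the origin is triangular. The first two diagonal entries are $\phi'(0)\phi'(\bar s)=0$ and $(1-1)(1-31/3)=0$. The third is the product of the two values of $J$, which has modulus less than $0.4$.

In a suitable norm, the second iterate thus maps every small closed ball $D$ about the origin into its interior. Choose $D$ so that, on $D$ and its image under one step, the variables $S$, $T$, $Y$ are positive, $y<1/2$ and $0<\lambda<10.5$. By compactness these properties persist when $1/K$ and $r$ are at most some $\varepsilon_0<\omega/2$. We may also assume that each step multiplies $r$ by a factor $1+\lambda h_r/r$ between $1$ and $12$. Starting in $D$, we then have $r\le\varepsilon_0$ and $y<1/2$ for $I$ iterations. This proves the claim without (4).

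Since $J<1$ in both rows, $\partial h_y/\partial y<0$ at both points of the cycle. Choose a rational $\delta\in(0,1/10)$ so small that $(0,0,\delta)$ is interior to $D$ and the limiting $h_y$ is negative at $(0,0,\delta)$ and $(0,-\bar s,\delta)$. Near these two points, and for small parameters, $d^Th=h_y<0$.

If (4) is imposed there, Lemma 2.1(b) shows that the method uses the Newton direction with $y$ held fixed. The resulting map on $(s,t)$ is smooth in the parameters and has the same limit as before, independently of $y$. The preceding argument gives a small ball $D'$ about $(0,0)$ that is invariant under two steps, uniformly for $y$ near $\delta$, after reducing $\varepsilon_0$. We take $D'$ small enough that $h_y<0$ at both steps, so $y$ never changes. It remains to choose $U\subset D$ so that $(s,t)\in D'$ and $y$ is near $\delta$ throughout $U$. □

With $\delta$ from Lemma 4.2, the starting point for Theorem 3.1 is

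$$
x^0:=\chi+V(0,0,y_0,r_0),\qquad y_0:=(1+\delta)(3/68)^k. \tag{12}
$$

**Lemma 4.3.** If $K$ is large enough, and $r_0<0$ is then close enough to zero, the following hold for every $k\ge1$.

(a) The hypotheses of Lemma 2.1(a) hold at every $x^l$, and those of Lemma 2.1(c) hold at $x^0$.

(b) At $x^l$ with $l<2k$, the vector $\bar x$ has a negative component.

(c) At $x^{2k}$, the vector $\bar x$ is a positive multiple of $w+V(s,t,y,r)$, where $(s,t,y)\in U$ and $|r_{2k}|/2\le r\le2|r_{2k}|$.

**Proof.** Constants in this proof are independent of $K$, $k$ and $l$. We write $o(1)$ for a quantity that tends to zero uniformly in $k$ and $l$ as $K\to\infty$, with $|r_0|$ chosen small enough for each $K$. By Lemma 4.1, $y_{2k}=1+\delta+o(1)$, and $y_l\le1/2$ for $l<2k$.

At $x^l$ we have $q=1$ on $Y$, $q=0$ on $T$, $q=o(1)$ on $R$, and $q=O(1)$ on $S$. Lemma 2.2 gives

$$
\nu=K(\omega\Theta_1+o(1)),\qquad\text{while}\qquad \|e-q\|^2\ge K\Big(\sum_i m_i+3b+o(1)\Big).
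$$

By the Cauchy–Schwarz inequality, $\omega\Theta_1=\Theta_1^2/\Theta_2\le\sum_i m_i+2b$. Hence $0<\nu\le\|e-q\|^2$. Also $u^Tx^l=1$, $Ax^l=A\chi\ne0$ and $d^Th=y_l>0$. At $x^0$ we have $q=4a_i/17<1$ on $S_i$, so $q\le e$. This proves (a), and it shows that $\kappa>0$ in (6).

Write $\bar w=w+V(s^*,t^*,y^*,r^*)$. The least squares problem for $\bar w$ separates, and we find

$$
s^*=-\frac{\sum_i m_ia_i\sigma_i(1+a_is_l)^{-2}}{\sum_i m_ia_i^2(1+a_is_l)^{-2}},\qquad r^*=\frac{\omega r_l(2-r_l)}{1+2r_l^2}.
$$

Thus $s^*$ is bounded, and by (8) it equals $-\bar s+o(1)$ for even $l$. By the second identity in (9), the pair $(t^*,y^*)$ minimizes

$$
K\omega^2\sum_i m_i\theta_i^2+KCt^2+y_l^{-2}\sum_i m'_i(\pi_i+\gamma_it+y)^2, \tag{13}
$$

where $C>0$ is a constant. Minimality in $y$ gives

$$
\sum_i m'_i(\pi_i+\gamma_it^*+y^*)=0,\qquad\text{so that}\quad y^*=-1+O(|t^*|). \tag{14}
$$

We first show that $\bar x\ge0$ is impossible when $y_l$ is small. By (10) and the values of $\Delta(0)$ and $\Delta(\bar s)$, some component of $h$ on $S$ is at most $-1/50$. Since $\bar w$ is bounded on $S$, (6) shows that $\bar x\ge0$ requires $\kappa\ge\kappa_0$, for a constant $\kappa_0>0$.

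Next, $\pi$ is not in the span of $\gamma$ and $(1,1,1)$, because $\gamma_3<\gamma_1<\gamma_2$ while $\pi_1<\min\{\pi_2,\pi_3\}$. The restriction of $\bar w$ to $Y$ is therefore bounded away from zero. Its components sum to zero by (14), so one of them is at most $-c_0$, for a constant $c_0>0$. The corresponding component of $\bar x$ is at most $y_l-\kappa c_0$. Hence $\bar x\ge0$ requires $y_l\ge y_{\min}:=\min\{\kappa_0c_0,1/2\}$.

Now suppose $y_l\ge y_{\min}$ and $l\le2k$. Comparison with $(t,y)=(0,-1)$ shows that the last two terms of (13) are $O(1)$ at the minimizer. Thus $t^*=o(1)$, $y^*=-1+o(1)$ and $\|X^{-1}\bar w\|^2=K(\omega^2\Theta_2+o(1))$. By the choice of $\omega$, it follows that $\kappa=1+o(1)$. Equations (6) and (10) give

$$
\bar x/\kappa=w+V\big(s^*+\Delta(s_l)/\kappa,\ \ t^*,\ \ y^*+y_l/\kappa,\ \ r^*+\Delta_R(r_l)/\kappa\big).
$$

If $l<2k$, the components on $Y_1$ equal $\pi_1-1+y_l+o(1)<0$, which proves (b). If $l=2k$, the four arguments of $V$ are

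$$
o(1),\qquad o(1),\qquad \delta+o(1),\qquad -r_{2k}\,(1-2\omega+o(1)).
$$

Since $r_{2k}<0$ and $\omega<1/100$, this proves (c). □

**Proof of Theorem 3.1.** Take $\delta$, $U$ and $\varepsilon_0$ from Lemma 4.2. Fix $K\ge1/\varepsilon_0$, and then a rational $r_0<0$ with $10|r_0|\le\varepsilon_0/12$, so that Lemmas 4.1 and 4.3 apply. The problem is now fixed, and the point (12) has encoding length $O(k)$.

By Lemmas 4.3(a) and 2.1, every method under consideration has lower bound $0$ after its first update. It then generates the points $x^l$ until it takes a partial step. We have $Bx^l=B\chi$, which does not depend on $k$, while $d^Tx^{2l}=y_{2l}$ is at least a constant times $(68/3)^{l-k}$. This proves (a).

By Lemma 4.3, the variant takes its partial step from $x^{2k}$. Up to that point its objective values are $1/y_l>1/2$. By (11), the feasible point it reaches has

$$
0<r\le2|r_{2k}|\le(10|r_0|)^{2^k}\le\varepsilon_0\,12^{-2^k}.
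$$

Lemma 4.2 with $I=2^k$ now gives (b). □

## 5. Upper bounds and a safeguard

The delay in Theorem 3.1 comes from very small components of $e_p$ at the partial step. We now bound their effect. Let $L$ be the total encoding length of the data and the starting point.

**Theorem 5.1.** Let (P) be rational and feasible and satisfy (1), and let $x^0>0$ be rational. Use de Ghellinck and Vial's direction without (4), with lower bound $z_*$ and exact line search. Let $0<\varepsilon,\zeta\le1/2$.

(a) If the partial step is accepted only when $e_p\ge\zeta e$, an $\varepsilon$-solution is found in $O(N(L+\ln(1/\varepsilon)+\ln(1/\zeta)))$ iterations.

(b) If it is accepted whenever $e_p>0$, and $N$ is fixed, an $\varepsilon$-solution is found in $2^{O(L+\ln(1/\varepsilon))}$ iterations.

**Proof.** Every step other than the partial step has the form (5). We begin with the usual potential argument. For an optimal $x^*$ we have $(e-q)^TX^{-1}x^*=0$, so some $q_j\ge1$. Since $e^Tq=\|q\|^2$, the choice $\lambda=1/(2\|q\|)$ gives

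$$
\sum_j\ln(1+\lambda q_j)\ge\lambda\|q\|^2+\lambda\|q\|+\ln(1-\lambda\|q\|)\ge1-\ln2 .
$$

Thus each such step raises $F$ by at least $1-\ln2$.

By (1), the minimum of $\|Bx\|_\infty+d^Tx$ over the unit simplex is positive. It is the value of a linear programming problem of length $O(L)$, so it is at least $2^{-O(L)}$. Any $x>0$ that is not an $\varepsilon$-solution therefore satisfies

$$
e^Tx\le2^{O(L)}\|Bx\|_\infty/\varepsilon,\qquad F(x)\le N\big(O(L)+\ln(\|Bx\|_\infty/\varepsilon)\big). \tag{15}
$$

Before the partial step $Bx=Bx^0$, and $F(x^0)\ge-O(L)$. This phase thus lasts $O(N(L+\ln(1/\varepsilon)))$ iterations.

Suppose the partial step is taken from a point $x$ that is not an $\varepsilon$-solution. Since $\|e_p\|\le\sqrt N$, (15) gives $\|B\bar x\|_\infty\le2^{O(L)}/\varepsilon$. If $e_p\ge\zeta e$, then $F(\bar x)\ge F(x^0)-N\ln(1/\zeta)$. Applying (15) to the remaining iterates proves (a).

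For (b) we use the absolute logarithmic height $\operatorname{ht}$ of an algebraic number, through three standard facts [16, chapter 3]:

- A sum, difference, product or quotient of $\alpha$ and $\beta$ has height at most $\operatorname{ht}(\alpha)+\operatorname{ht}(\beta)+\ln2$.
- A root of a nonzero polynomial has height at most $\ln2$ plus the sum of the heights of its coefficients.
- A nonzero $\alpha$ satisfies $|\alpha|\ge\exp(-\deg(\alpha)\operatorname{ht}(\alpha))$.

Delete any dependent rows of $A$. For fixed $N$, an iteration then uses a bounded number of field operations and one root of a polynomial of degree less than $N$. That polynomial is the numerator of $\sum_jq_j/(1+\lambda q_j)$, which is nonzero at $\lambda=0$. After $l$ iterations, the components of $e_p$ therefore have degree at most $N^l$ and height $2^{O(l+1)}L$.

The partial step can occur only for $l=O(L+\ln(1/\varepsilon))$. If $e_p>0$ at that time, then $e_p\ge\zeta e$ with $\ln(1/\zeta)=2^{O(L+\ln(1/\varepsilon))}$. Now apply (a). □

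In the dimension of our example, Theorems 3.1 and 5.1(b) show that this partial-step method needs $2^{\Theta(L)}$ iterations in the worst case to find a $1/2$-solution.

In that dimension the dependence on $\zeta$ in Theorem 5.1(a) is also sharp. By (11), $9|r_{2k}|\ge(9|r_0|)^{2^k}$. The proof of Lemma 4.3 then shows that $e_p\ge\exp(-C2^k)\,e$ at $x^{2k}$, for a constant $C$. Given a small $\zeta$, take the largest $k$ with $C2^k\le\ln(1/\zeta)$. The safeguarded method accepts the partial step and needs more than $\ln(1/\zeta)/(2C)$ iterations, although $L=O(\ln\ln(1/\zeta))$.

On the other hand, in the setting of Theorem 5.1 the threshold $\zeta=2^{-L}$ keeps the bound $O(N(L+\ln(1/\varepsilon)))$ of the unmodified method.
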